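# Critical exponents of generic exact penalization for the weak convex bilevel programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weak (pessimistic) bilevel programs in which the leader's $n$ variables range over a polytope and the follower's problem is jointly convex, with continuous costs and a compact feasible set. The follower's optimality gap $t$ is penalized by $kt^\alpha$. For $\alpha<1/(n+2)$, we prove that this penalty is exact for almost every value of two cost parameters: a linear term in the leader's objective, and a multiple of the leader's cost subtracted from the follower's objective. No smoothness, constraint qualification or semialgebraic structure is needed. For $\alpha>1/(n+2)$, we construct a problem in which exactness fails on a parameter set of positive measure. We also ask which penalties, for almost every value of the second parameter, reproduce the whole pessimistic objective on compact subsets of the relative interior of the polytope. The critical penalty is then $t^{1/4}$ for $n=1$ and $1/\log(1/t)$ for $n=2$, while for $n\ge3$ no penalty works for all problems. Exactness at the thresholds themselves is left open.

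**Keywords** Weak bilevel programming · Convex lower level problem · Exact penalty · Generic property

**Mathematics Subject Classification** 90C26 · 90C31 · 91A65

## 1 Introduction

The subject of this paper is the weak bilevel programming problem

$$\min_{x\in X}\ \max_{y\in\Psi(x,\tau)}\ \big[a(x)+c^Tx+g(x,y)\big],\tag{1}$$

in which $\Psi(x,\tau)$ denotes the solution set of the follower's problem

$$\min_{y\in Y(x)}\ \big[f(x,y)-\tau g(x,y)\big].\tag{2}$$

Here $X\subset R^n$ is a polytope, $n\ge1$, $Y(x)\subset R^m$, and (2) is jointly convex in $(x,y)$. The vector $c\in R^n$ and the scalar $\tau$ are cost parameters. The precise assumptions are (A1)–(A3) in Sect. 2.

*Remark 1* If $a=0$, $g=d_1^Ty$ and $f=d_2^Ty$, then varying $(c,\tau)$ only varies the cost vectors $c$ and $d_2$. This case covers linear, second-order cone and semidefinite followers with compact feasible sets and right-hand sides affine in $x$. The perturbation $f-\tau g$ goes back to Molodtsov; see [9].

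For linear constraints, Aboussoror and Mansouri [1] and Zheng, Wan, Sun and Zhang [17] showed that a finite multiple of the follower's optimality gap is an exact penalty. The paper [17] ends by proposing to carry the method over to nonlinear problems. Two obstacles appear at once.

First, the linear penalty is no longer exact. For $f=y^2$ and $g=y$ on $[-1,1]$, with $|\tau|<2$, a large penalty parameter $k$ leaves the error $1/(4k)$.

Second, (1) may have no solution. Let the graph of $Y$ be the convex hull of $(0,1,0)$ and the curve $\{(x,|x|,x^2):|x|\le1\}$. Take $a=0$, $g=y_1$, $f=y_2$ and $\tau=0$. The objective of (1) equals $cx+|x|$ for $x\ne0$ and $1$ for $x=0$, so its infimum is not attained when $|c|<1$. Thus the penalty must be changed, and some exceptional costs must be excluded.

Existence results for nonlinear problems usually rest on lower semicontinuity of the pessimistic objective; see [8, 11]. Stein and Zemkoho [14] obtain a single-level problem by dualizing the inner maximization. Parra and Salas [11] show that constraint qualifications can fail for this inner problem, and they study a relaxation. The penalty methods of [4, 16] let the parameter tend to infinity. Fractional penalties are known to be exact for equilibrium constraints with subanalytic data, with an exponent depending on the instance [10], and related bounds follow from an assumed Hölder error bound [5].

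For a single semialgebraic convex program, almost every linear objective gives quadratic growth [3], which corresponds to the penalty $t^{1/2}$. This does not settle the bilevel question, because the leader's choice depends on $\tau$ and may be exactly a point where the follower is degenerate.

We find the critical size of the penalty for the whole jointly convex class. There are two notions of exactness, corresponding to Theorems 4 and 3 of [17].

| Requirement, for every problem in the class | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Same solutions and optimal value, for almost every $(c,\tau)$ | $t^{1/3}$ | $t^{1/4}$ | $t^{1/(n+2)}$ |
| Same objective on compact subsets of $\operatorname{ri}X$, for almost every $\tau$ | $t^{1/4}$ | $1/\log(1/t)$ | none |

Each function in the table, considered near $t=0$, meets the requirement when raised to a power $\beta\in(0,1)$ and fails it when raised to a power $\beta>1$. We do not decide the case $\beta=1$. The thresholds do not depend on the number of follower variables, and all counterexamples have $m=2$ and linear objectives. To our knowledge, these thresholds are new.

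The first row rests on a volume estimate in the spirit of the Alexandrov–Bakelman–Pucci method. The second row is related to work on directions of segments on convex surfaces [6, 12], and uses a quantitative form of a planar theorem of Besicovitch and Schoenberg [2]. The Cantor sets in the counterexamples are modelled on Whitney's example [15].

Section 2 introduces the penalized problem, and Sect. 3 proves the positive results. Section 4 gives an algorithm and the two examples that establish sharpness. Section 5 concludes.

## 2 Penalty method

We write $\|\cdot\|$ for the Euclidean norm and $|Q|$ for the Lebesgue measure of a set $Q$. The following conditions are in force throughout.

**Assumptions**

(A1) The set $S=\{(x,y):x\in X,\ y\in Y(x)\}$ is compact and convex, and $Y(x)\neq\emptyset$ for every $x\in X$.

(A2) The set $X$ is a polytope, and $a:X\to R\cup\{+\infty\}$ is proper and lower semicontinuous.

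(A3) The functions $f,g$ are continuous on $S$, and $f-\tau g$ is convex on $S$ for every $\tau$ in an open interval $T$.

If $f$ is convex, we may take $T=R$ for affine $g$, and $T=(0,\infty)$ for concave $g$. Further closed constraints on $x$, including integrality, can be put into $a$.

Let $\varphi(x,\tau)$ be the optimal value of (2). It is convex in $x$. Define the gap and the two extreme costs by

$$\Gamma(x,y,\tau)=f(x,y)-\tau g(x,y)-\varphi(x,\tau),$$

$$\underline v(x,\tau)=\min_{y\in\Psi(x,\tau)}g(x,y),\qquad v(x,\tau)=\max_{y\in\Psi(x,\tau)}g(x,y).$$

A *penalty function* is a continuous, strictly increasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. For $k>0$, put

$$v_k(x,\tau)=\max_{y\in Y(x)}\big[g(x,y)-k\,\omega(\Gamma(x,y,\tau))\big],\tag{3}$$

and consider the penalized problem

$$\min_{x\in X}\big[a(x)+c^Tx+v_k(x,\tau)\big].\tag{4}$$

For linear data and $\omega(t)=t$, this is the penalized problem of [17]. Clearly $\underline v\le v\le v_k$.

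We call $\omega$ *exact at* $(c,\tau)$ if, for all large $k$, problems (1) and (4) have the same optimal value and the same nonempty solution set. We call $\omega$ *uniformly exact at* $\tau$ if, for each compact $X_0\subset\operatorname{ri}X$, we have $v_k(\cdot,\tau)=v(\cdot,\tau)$ on $X_0$ for all large $k$.

The map $Y$ is continuous. Indeed, its graph is compact. Moreover, if $x_i\to x$ in the polytope $X$, then $x_i=(1-\lambda_i)x+\lambda_iz_i$ with $z_i\in X$ and $\lambda_i\to0$, so convexity of $S$ gives lower semicontinuity. Consequently $\varphi$, $\Gamma$ and $v_k$ are continuous, and $\underline v$ is lower semicontinuous. Hence (4) has a solution, as does the strong (optimistic) problem

$$V(c,\tau)=\min_{x\in X}\big[a(x)+c^Tx+\underline v(x,\tau)\big].\tag{5}$$

The function $V$ is finite, lower semicontinuous, and concave in $c$. It is also nondecreasing in $\tau$. To see this, add the optimality inequalities for $y\in\Psi(x,\tau)$ and $y'\in\Psi(x,\tau')$, which gives $(\tau'-\tau)(g(x,y')-g(x,y))\ge0$.

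Every solution of (5) is a supergradient of $V(\cdot,\tau)$ at $c$. Where this function is differentiable, (5) therefore has the unique solution $x(c,\tau)=\nabla_cV(c,\tau)$.

For $w,\delta>0$, we call $(x,\tau)$ *$(w,\delta)$-flat* if some $y\in Y(x)$ satisfies

$$\Gamma(x,y,\tau)\le\delta,\qquad g(x,y)\ge\underline v(x,\tau)+w.$$

At such a pair, a sacrifice of $\delta$ by the follower can cost the leader $w$. These pairs form a closed subset of $X\times T$. For large $j$, define $\delta_j$ by $\omega(\delta_j)=2^{-j}$.

**Lemma 1** *For each large $j_0$ there is $k^*$ with the following property. If $(x,\tau)$ is not $(2^{-j},\delta_j)$-flat for any $j\ge j_0$, then $v_k(x,\tau)=\underline v(x,\tau)$ for all $k\ge k^*$.*

*Proof* Take $k^*=\max\{2,\,2^{j_0+1}\max_S|g|\}$. Let $y\in Y(x)$ have $u=g(x,y)-\underline v(x,\tau)>0$, and let $j\ge j_0$ be least with $2^{-j}\le u$. Then $\Gamma(x,y,\tau)>\delta_j$ and $u\le k^*2^{-j}$. Hence $u\le k^*\omega(\Gamma(x,y,\tau))$. □

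Suppose that $\kappa$ is increasing and absolutely continuous with $\kappa(0)=0$, and let $q\ge1$. Since $t<\delta_j$ implies $2^j<1/\omega(t)$, we have

$$\sum_{j\ge j_0}2^{jq}\kappa(\delta_j)=\int_0^{\delta_{j_0}}\kappa'(t)\sum_{j\ge j_0:\ t<\delta_j}2^{jq}\,dt\le2\int_0^{\delta_{j_0}}\frac{\kappa'(t)}{\omega(t)^q}\,dt.\tag{6}$$

Next, fix a compact interval $J\subset T$ with rational endpoints and a compact subset $X_0$ of the relative interior of a face of $X$. The face may be $X$ itself. For $x\in X_0$, put

$$P(x,\tau)=\{p\in R^n:\ \varphi(z,\tau)\ge\varphi(x,\tau)+p^T(z-x)\ \text{ for all }z\in X_0\}.$$

The function $\varphi$ is bounded on $X\times J$ and convex in $x$. Thus every sufficiently large integer $K$ satisfies

$$|g|\le K\text{ on }S,\qquad P(x,\tau)\cap\{\|p\|\le K\}\ne\emptyset\quad(x\in X_0,\ \tau\in J).\tag{7}$$

**Lemma 2** *Let $x,x'\in X_0$ and $\tau,\tau'\in J$. Suppose that $(x,\tau)$ is $(w,\delta)$-flat, $\tau'\ge\tau+4\delta/w$, and $\underline v(x',\tau')\le\underline v(x,\tau)+w/2$. Then, for all $p\in P(x,\tau)$ and $p'\in P(x',\tau')$,*

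$$(p'-p)^T(x'-x)\ge\frac w4(\tau'-\tau).\tag{8}$$

*Proof* Write $s=\underline v(x,\tau)$ and $s'=\underline v(x',\tau')$. Using the point that witnesses flatness, and a point that attains $s'$, we get

$$\varphi(x,\tau')\le\varphi(x,\tau)+\delta-(\tau'-\tau)(s+w),\qquad \varphi(x',\tau)\le\varphi(x',\tau')+(\tau'-\tau)s'.$$

The definitions of $p$ and $p'$ give

$$\varphi(x,\tau')+\varphi(x',\tau)\ge\varphi(x,\tau)+\varphi(x',\tau')-(p'-p)^T(x'-x).$$

Therefore $(p'-p)^T(x'-x)\ge(\tau'-\tau)w/2-\delta$, which implies (8). □

## 3 Main results

We use the superadditivity of the Monge–Ampère measure [7, Chap. 2]. It states that, for finite convex functions $\Phi,\Lambda$ on $R^n$ and a compact set $E$,

$$|\partial(\Phi+\Lambda)(E)|\ge|\partial\Phi(E)|+|\partial\Lambda(E)|,\tag{9}$$

where $\partial\Phi(E)=\bigcup_{x\in E}\partial\Phi(x)$.

Given $J$, $X_0$ and $K$ as in (7), let $\Omega=\Omega(J,X_0,K)$ consist of the pairs $(c,\tau)$ such that $\|c\|\le K$, $\tau\in J$, the function $V(\cdot,\tau)$ is differentiable at $c$, $x(c,\tau)\in X_0$, and

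$$V(c,\tau)-V(c,\sigma)\le K(\tau-\sigma)\qquad(\sigma\in J,\ \sigma\le\tau).\tag{10}$$

By monotonicity, it suffices to test rational $\sigma$. So $\Omega$ is a Borel set, and $x(c,\tau)$ is a Borel function on it.

**Theorem 1** *Under (A1)–(A3), there is a constant $C=C(n,K)$ such that, for $0<w\le1$ and $\delta>0$,*

$$\big|\{(c,\tau)\in\Omega:\ (x(c,\tau),\tau)\text{ is }(w,\delta)\text{-flat}\}\big|\le C\,\frac{\delta}{w^{n+2}}.$$

*Proof* Put $h=4\delta/w$ and $\lambda=w/(8K)$. Split the set in question into at most $5K/w$ Borel parts, on each of which $\underline v(x(c,\tau),\tau)$ varies by at most $w/2$. Let $Z$ be one part, with sections $Z_\tau=\{c:(c,\tau)\in Z\}$. We shall show that the vectors $p-\lambda c$ fill large, disjoint sets for well separated values of $\tau$.

Take $(c,\tau),(c',\tau')\in Z$ with $\tau'\ge\tau+h$. Let $x,x'$ be the corresponding solutions of (5), and put $\ell=a(x)+\underline v(x,\tau)$ and $\ell'=a(x')+\underline v(x',\tau')$. Monotonicity of $V$ and (10) give

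$$c^Tx+\ell=V(c,\tau)\le V(c,\tau')\le c^Tx'+\ell',$$

$$c'^Tx'+\ell'\le V(c',\tau)+K(\tau'-\tau)\le c'^Tx+\ell+K(\tau'-\tau).$$

Adding them yields $(c'-c)^T(x'-x)\le K(\tau'-\tau)$. Together with Lemma 2, this shows that

$$\big[(p'-\lambda c')-(p-\lambda c)\big]^T(x'-x)\ge\frac w8(\tau'-\tau)>0\tag{11}$$

for all $p\in P(x,\tau)$ and $p'\in P(x',\tau')$.

Now fix $\tau$ and a nonempty compact set $H_\tau\subset Z_\tau$. The gradient of a concave function is continuous on the set where it exists [13, Theorem 25.5]. Hence $E=\{x(c,\tau):c\in H_\tau\}$ is compact. Define the convex function

$$\Lambda(z)=\lambda\max_{c\in H_\tau}\big[V(c,\tau)-c^Tz\big].$$

For $x\in E$ and $c\in H_\tau$, we have $V(c,\tau)-c^Tx\le a(x)+\underline v(x,\tau)$, with equality exactly when $x(c,\tau)=x$. Thus

$$\partial\Lambda(x)=-\lambda\operatorname{conv}\{c\in H_\tau:x(c,\tau)=x\},$$

and in particular $\partial\Lambda(E)\supset-\lambda H_\tau$.

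Let $\Phi$ be the supremum of all affine functions that have slope of norm at most $K$ and lie below $\varphi(\cdot,\tau)$ on $X_0$. It is convex and $K$-Lipschitz. By (7) it equals $\varphi(\cdot,\tau)$ on $X_0$, so $\partial\Phi(x)\subset P(x,\tau)$ there. The compact set $Q_\tau=\partial(\Phi+\Lambda)(E)$ lies in the ball of radius $2K$, and (9) gives

$$|Q_\tau|\ge\lambda^n|H_\tau|.$$

Each element of $Q_\tau$ has the form $p-\lambda\bar c$, where $x\in E$, $p\in P(x,\tau)$, and $\bar c$ is a convex combination of vectors $c\in H_\tau$ with $x(c,\tau)=x$. For fixed $x,x'$, inequality (11) is affine in $c$ and $c'$, so it also holds for these combinations. Therefore $Q_\tau\cap Q_{\tau'}=\emptyset$ whenever $\tau'\ge\tau+h$.

By inner regularity of Lebesgue measure, it follows that for every $\tau_0$,

$$\sum_{i\in\mathbb Z}|Z_{\tau_0+ih}|\le(4K/\lambda)^n.$$

Integration over $\tau_0\in[0,h)$ gives $|Z|\le h(4K/\lambda)^n$. Summing over the parts proves the theorem. □

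This estimate gives our principal result.

**Theorem 2** *Assume (A1)–(A3), and let the penalty function satisfy*

$$\int_0^1\omega(t)^{-(n+2)}\,dt<\infty.\tag{12}$$

*Then $\omega$ is exact at almost every $(c,\tau)\in R^n\times T$. More precisely, for almost every $(c,\tau)$ there is $k^*$ such that problems (1), (5) and (4) with $k\ge k^*$ have the same optimal value and the same unique solution. In particular, this holds for $\omega(t)=t^\alpha$ with $0<\alpha<1/(n+2)$.*

*Proof* The function $V$ is concave in $c$ and monotone in $\tau$. For almost every $(c,\tau)$, it is therefore differentiable in $c$ and has a finite derivative in $\tau$. The polytope $X$ is a countable union of sets $X_0$ of the kind used above. Hence countably many sets $\Omega(J,X_0,K)$ cover almost all of $R^n\times T$.

Fix one of them. By (6) and (12), we have $\sum_j2^{j(n+2)}\delta_j<\infty$. Theorem 1 and the Borel–Cantelli lemma show that, for almost every $(c,\tau)\in\Omega$, the pair $(x^*,\tau)$ with $x^*=x(c,\tau)$ is $(2^{-j},\delta_j)$-flat for only finitely many $j$.

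By Lemma 1, $v_k(x^*,\tau)=\underline v(x^*,\tau)$ for all large $k$. Since $\underline v\le v\le v_k$ and $x^*$ is the unique solution of (5), the assertion follows. □

*Remark 2* The conclusion includes an error bound: at $x^*$, any response that is $\varepsilon$-optimal for the follower costs the leader at most $k^*\omega(\varepsilon)$ more than the optimal value. In the setting of Remark 1, the property established in the proof is a Borel condition on $(c,d_2)$. For each fixed $d_1\neq0$, Fubini's theorem on lines parallel to $d_1$ then gives exactness for almost every $(c,d_2)\in R^n\times R^m$, with $\tau=0$.

For uniform exactness we need a counting lemma. A function on a planar set that is Hölder continuous of order two has a range of measure zero; compare [2]. The following is a quantitative version.

**Lemma 3** *There is an absolute constant $C$ with the following property. Let points $z_i$, indexed by a set of integers, lie in a planar square of side $R\ge2$ and satisfy $\|z_i-z_l\|^2\ge|i-l|$. Then there are at most $CR^2/\log^2R$ of them.*

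*Proof* It suffices to treat $R=2^L$ with $L$ an integer. Let $4^LF(L)$ be the largest possible number of points. It is at most $2R^2+1$, so we may assume that $L$ is large. Put

$$d(z)=\min_i\|z-z_i\|,\qquad u(z)=\min_i\big(i+2\|z-z_i\|^2\big).$$

Then $u(z_i)=i$. Suppose that $i$ attains $u(z)$ and $l$ attains $d(z)$, and put $b=\|z-z_i\|$. We have $2b^2-2d(z)^2\le l-i\le(b+d(z))^2$, so $b\le3d(z)$. Hence the variation of $u$ along any segment is at most $12$ times the integral of $d$ along it.

Let $d_r$ equal $d$ where $d\le2r$, and $0$ elsewhere. The sum of $d_r/r$ over all dyadic $r$ is at most $4$ at each point. So there is $r=2^j$, with $L/2+1\le j\le3L/4$, for which the integral of $d_r$ over the square is at most $20rR^2/L$.

Divide the square into *cells* whose side $\ell$ is the power of two in $(rL/640,\,rL/320]$. For large $L$ we have $r\le\ell\le R$. Call a point of a cell *good* if $d_r$ has integral less than $r^2$ along both axis-parallel chords of the cell through that point. By Fubini's theorem and Markov's inequality, the other points have total area at most

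$$\frac{2\ell}{r^2}\cdot\frac{20rR^2}{L}\le\frac{R^2}8.$$

If $z$ is good and $d(z)\le r$, then $d\le2r$ on both of its chords. Otherwise, as $d$ is $1$-Lipschitz, a piece of length at least $r$ would have $r\le d\le2r$. So $u$ varies by at most $12r^2$ on each chord. Given two such points in one cell, the horizontal chord of the first meets the vertical chord of the second. Their values of $u$ thus differ by at most $24r^2$.

Divide the cells into *tiles* of side $r/2$. On a tile containing $z_i$, we have $d\le r$ and $|u-i|\le12r^2$. Within one cell, the indices of the points $z_i$ in tiles that contain a good point therefore differ by at most $48r^2$. Altogether, these tiles contain at most $49r^2R^2/\ell^2\le C_0R^2/L^2$ of the points, with $C_0$ absolute.

The remaining tiles have total area at most $R^2/8$, so they contain at most $F(j-1)R^2/8$ of the points. Since $L/2\le j-1<L$, we obtain

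$$L^2F(L)\le C_0+\tfrac12(j-1)^2F(j-1).$$

By induction, $L^2F(L)$ is bounded. □

**Theorem 3** *Assume (A1)–(A3). The penalty function $\omega$ is uniformly exact at almost every $\tau\in T$ in each of the following cases:*

$$n=1,\quad\int_0^{1/2}\frac{dt}{t^{1/2}\,\omega(t)^2}<\infty;\qquad\qquad n=2,\quad\int_0^{1/2}\frac{dt}{t\log^3(1/t)\,\omega(t)^2}<\infty.$$

*The first case includes $t^\alpha$ with $0<\alpha<1/4$. The second includes $[\log(e+1/t)]^{-\beta}$ with $0<\beta<1$.*

*Proof* Fix $J$, a compact $X_0\subset\operatorname{ri}X$, and $K$ as in (7). Let $w\le1$ and $\delta\le1/2$. Let $Z$ be the compact set of $\tau\in J$ for which $(x,\tau)$ is $(w,\delta)$-flat for some $x\in X_0$.

Put $h=4\delta/w$ and fix $\tau_0$. For every integer $i$ with $\tau_i=\tau_0+ih\in Z$, choose such a point $x_i$ and a vector $p_i\in P(x_i,\tau_i)$ of norm at most $K$. Split the indices into at most $5K/w$ groups, within each of which $\underline v(x_i,\tau_i)$ varies by at most $w/2$.

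The Minty variables $z_i=x_i+p_i$ lie in a fixed bounded set. Within a group, Lemma 2 gives

$$\|z_i-z_l\|^2\ge4(p_i-p_l)^T(x_i-x_l)\ge4\delta|i-l|.$$

For $n=1$, a group therefore has $O(\delta^{-1/2})$ elements. For $n=2$, Lemma 3 shows that it has $O(\delta^{-1}\log^{-2}(1/\delta))$ elements. Integrating over $\tau_0\in[0,h)$, we get

$$|Z|\le C\,\frac{\kappa(\delta)}{w^2},\qquad \kappa(\delta)=\begin{cases}\delta^{1/2},&n=1,\\ \log^{-2}(1/\delta),&n=2,\end{cases}$$

with $C$ independent of $w$ and $\delta$.

By (6) with $q=2$, these bounds are summable along $(w,\delta)=(2^{-j},\delta_j)$. For almost every $\tau\in J$, Lemma 1 thus applies to all $x\in X_0$ with a common $j_0$. Exhausting $T$ and $\operatorname{ri}X$ by countably many $J$ and $X_0$ finishes the proof. □

## 4 The algorithm and examples

Theorem 2 supports the following conceptual method, in which subproblems are solved globally.

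**Algorithm 1**

*Step 0.* Choose $\omega$ satisfying (12) and $k>0$. Compute $V(c,\tau)$.

*Step 1.* Find a solution $x_k$ of (4).

*Step 2.* If the optimal value of (4) equals $V(c,\tau)$, return $x_k$. Otherwise double $k$ and go to Step 1.

Since $\underline v\le v\le v_k$, any returned point solves (1). By Theorem 2, the algorithm stops after finitely many steps for almost every $(c,\tau)$.

*Remark 3* The test in [17, Algorithm 1] only checks that a maximizer of the penalized inner problem at $x_k$ is optimal for the follower. This does not certify optimality, even for linear data. Take $X=[0,1]$, $Y(x)=[0,x]$, $f=y$, $g=20y$, $a=0$, $c=-1$, $\tau=0$, $\omega(t)=t$ and $k=10$. Then (4) minimizes $9x$, and its solution $x=0$ passes that test. The solution of (1) is $x=1$. For this reason Step 2 uses a lower bound.

We now show that the exponents in Theorems 2 and 3 are sharp. Both examples have

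$$m=2,\qquad a=0,\qquad g=y_1,\qquad f=y_2,\qquad T=R,\tag{13}$$

and both come from the following construction.

Let $E\subset R^n$ be compact, with $X=\operatorname{conv}E$ a polytope. For $x\in E$, let $\mu_x$ be a finite positive measure on $[0,1]$. Suppose that

$$I(x,\sigma)=\int(\sigma-\theta)_+\,d\mu_x(\theta)$$

is continuous on $E\times R$, and let $A$ be continuous on $E$. Let $S$ be the convex hull of the *generators*

$$\big(x,\ s,\ A(x)+\sigma s-I(x,\sigma)\big),\qquad x\in E,\quad \sigma\in[0,1],\quad s\in\partial_\sigma I(x,\sigma).$$

The generators form a compact set, so (A1)–(A3) hold. Write $\psi=A-I$.

**Lemma 4** *Let $\tau\in(0,1)$, and suppose that for every $x\in E$ there is $p$ with*

$$\psi(x',\tau)>\psi(x,\tau)+p^T(x'-x)\qquad(x'\in E\setminus\{x\}).\tag{14}$$

*Then the following hold.*

*(i) For $x\in E$, $\underline v(x,\tau)=\mu_x[0,\tau)$ and $v(x,\tau)=\mu_x[0,\tau]$.*

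*(ii) Every solution of (5) is a convex combination of solutions of (5) that lie in $E$.*

*(iii) If $x\in E$ and $\mu_x(\tau,\tau+h]\ge w>0$, then $v_k(x,\tau)-v(x,\tau)\ge w-k\omega(wh)$.*

*Proof* A generator over $x$ has $y_2-\tau y_1\ge\psi(x,\tau)$. Equality holds exactly when $y_1\in\partial_\tau I(x,\tau)=[\mu_x[0,\tau),\mu_x[0,\tau]]$. By (14), any point of $S$ over $x\in E$ satisfies the same inequality, and equality requires that it be a combination of generators over $x$ alone. Hence $\varphi(\cdot,\tau)=\psi(\cdot,\tau)$ on $E$, and (i) follows.

If a point of $S$ is optimal for the follower, convexity of $\varphi(\cdot,\tau)$ shows that so is each generator with positive weight in its representation. The leader's objective is linear, and (ii) follows.

For (iii), take the generator with $\sigma=\min\{\tau+h,1\}$ and $s=\mu_x[0,\sigma]$. Its gap is $\int_{(\tau,\sigma]}(\theta-\tau)\,d\mu_x(\theta)\le h(s-v(x,\tau))$. Mixing it with an optimal response that attains $v(x,\tau)$ gives a point with $y_1=v(x,\tau)+w$ and gap at most $wh$. □

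**Theorem 4** *Let $n\ge1$, and suppose that $\liminf_{t\downarrow0}\omega(t)/t^{1/(n+2)}=0$. There are a problem satisfying (A1)–(A3) and (13), and a set of parameters $(c,\tau)$ of positive measure, for which (1) has a solution but the optimal value of (4) exceeds that of (1) for every $k>0$.*

*Proof (Example 1)* The leader's optimal decision will copy certain digits of $\tau$. This places the follower just before a jump in the response at every scale.

*Step 1: scales and digits.* Integers $N_j\ge2^{j+2}$, $j\ge1$, will be chosen in Step 5. Put $L_0=1$, $\varepsilon_1=1$, and

$$t_{ji}=L_{j-1}N_j^{-i-1}\ \ (0\le i\le n),\qquad D_j=t_{j0},\qquad L_j=t_{jn},\qquad\varepsilon_{j+1}=\varepsilon_jL_j^3.$$

Divide $[0,1]$ into closed *$j$-intervals* of length $L_j$. Each $(j-1)$-interval consists of $N_j$ *blocks* of length $D_j$, numbered from $0$. Each block consists of $N_j^n$ of the $j$-intervals. An irrational $\tau\in(0,1)$ has a unique expansion

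$$\tau=\sum_{j\ge1}\sum_{i=0}^ne_{ji}t_{ji},\qquad e_{ji}\in\{0,\dots,N_j-1\}.$$

Let $\Theta$ be the set of such $\tau$ with $e_{j0}\ne N_j-1$ for every $j$. It avoids every last block, and $|\Theta|\ge1-\sum_jN_j^{-1}\ge3/4$.

Let $E$ consist of the points with coordinates

$$x_i=\sum_{j\ge1}\varepsilon_j\xi_{ji}t_{ji},\qquad\xi_{ji}\in\{0,\dots,N_j-1\},\quad1\le i\le n.$$

Its convex hull is a box. Let $x^j$ be the truncation of these sums after stage $j$, with $x^0=0$. The points sharing $x^j$ form a *$j$-cluster*, whose convex hull is a box $Q_j(x)$. Since $\sum_{i=1}^n(N_j-1)t_{ji}=D_j-L_j$ and $D_{j+1}<L_j$,

$$\|x-x^j\|_1<\varepsilon_{j+1}D_{j+1},\quad\text{which is at most }\varepsilon_jL_j/8\text{ for }j\ge1.\tag{15}$$

So, if the digits of $x$ and $x'$ first differ at stage $l$, then

$$\|x'-x\|_1\ge\tfrac12\varepsilon_lL_l,\qquad\operatorname{dist}_1(x',Q_l(x))\ge\tfrac12\|x'-x\|_1,\tag{16}$$

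where $\operatorname{dist}_1$ is the distance in the norm $\|\cdot\|_1$. Put $\Delta_j(x)=\varepsilon_j^{-1}\sum_i(x_i-x_i^{j-1})$. By (15),

$$0\le\Delta_j(x)<D_j,\qquad0\le\Delta_j(x)-\sum_{i=1}^n\xi_{ji}t_{ji}<D_{j+1}.\tag{17}$$

*Step 2: the measures.* Call a $j$-interval *active* for $x$ if its digits satisfy $e_{li}=\xi_{li}$ for all $l\le j$ and $1\le i\le n$. The interval $[0,1]$ is active, and each block of an active $(j-1)$-interval contains exactly one active $j$-interval.

Let $w_j=\varepsilon_jD_j$. In every active $(j-1)$-interval $[b,b+L_{j-1}]$, place the following *atoms of stage $j$*:

- mass $w_j$ at $b+eD_j+\Delta_j(x)+L_j-D_{j+1}$, for $e=0,\dots,N_j-2$;
- mass $(N_j-1)w_j$ at $b+L_{j-1}-\Delta_j(x)$.

By (17), an atom of the first kind lies in the last block of the active $j$-interval inside block $e$. The atom of the second kind lies in the last block of $[b,b+L_{j-1}]$. Thus no atom lies in $\Theta$. These $N_j$ atoms have total mass at most $2\varepsilon_jL_{j-1}$, and their barycentre does not depend on $\Delta_j(x)$.

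Let $\mu_x$ be the sum of the atoms of all stages, and write $I=\sum_jI_j$ accordingly. Each $I_j$ is continuous, and the series converges locally uniformly. The total mass $W_j$ that stages later than $j$ place in an active $j$-interval depends neither on $x$ nor on the interval. For $j\ge1$,

$$W_j\le2L_j\sum_{l>j}\varepsilon_l\le\varepsilon_jL_j/8.\tag{18}$$

*Step 3: verification of (14).* Fix $\tau\in\Theta$ and $x\in E$, and first let $x'$ range over the $(j-1)$-cluster of $x$. Active $(j-1)$-intervals to the right of $\tau$ contribute nothing to $I_j(x',\tau)$. Those to the left contribute a constant, by the barycentre property. An active $(j-1)$-interval containing $\tau$, if there is one, contributes

$$\text{const}-e_{j0}w_j\Delta_j(x')+w_j(\theta-\Delta_j(x'))_+$$

for some constant $\theta$. The sign of $\theta-\Delta_j(x')$ is constant on the $j$-cluster of $x$, because the corresponding atom stays in one last block.

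Hence there is a vector $p_j$, with $\|p_j\|_\infty\le N_jD_j=L_{j-1}$, such that

$$r_j(x')=I_j(x',\tau)-I_j(x,\tau)-p_j^T(x'-x)$$

vanishes on the $j$-cluster of $x$ and satisfies $|r_j(x')|\le D_j\|x'-x\|_1$ on its $(j-1)$-cluster. Outside that cluster, (16) gives $2\varepsilon_j\le L_{j-1}\|x'-x\|_1$. As $0\le I_j(\cdot,\tau)\le2\varepsilon_j$, we have $|r_j(x')|\le2L_{j-1}\|x'-x\|_1$ there.

If $x$ and $x'$ first differ at stage $l$, summation gives, with $p=\sum_jp_j$,

$$|I(x',\tau)-I(x,\tau)-p^T(x'-x)|\le(D_l+4L_l)\|x'-x\|_1\le2D_l\|x'-x\|_1.\tag{19}$$

Let $M_l=N_1\cdots N_l$ and $M_0=1$. Define $G_l(z)=\sum_{i=1}^n\sum_H\operatorname{dist}(z_i,H)$, where $H$ runs over the $M_l$ intervals that occur as $i$th sides of the boxes $Q_l$. Set

$$A(z)=\|z\|^2+4\sum_{l\ge1}D_lG_l(z).$$

The numbers $D_lM_l=M_{l-1}^{-n}$ are summable, so $A$ is finite and convex. Each function $G_l-\operatorname{dist}_1(\cdot,Q_l(x))$ is convex, and its subgradients have coordinates bounded by $M_l$. Summing the subgradient inequalities at $x$, we find $p'$ such that

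$$A(x')\ge A(x)+p'^T(x'-x)+\|x'-x\|^2+4\sum_lD_l\operatorname{dist}_1(x',Q_l(x)).$$

Together with (16) and (19), this proves (14) for every $\tau\in\Theta$.

*Step 4: the leader's solution.* Let $1>c_1>\dots>c_n>1/2$ and $\tau\in\Theta$. These parameters form a set of positive measure. Let $x^*\in E$ have the digits $\xi^*_{ji}=e_{ji}$, $1\le i\le n$. Let $x\in E$ first differ from $x^*$ at stage $j$.

We compare the masses of $\mu_x$ and $\mu_{x^*}$ to the left of $\tau$. Atoms of stages before $j$ lie in the same last blocks for both points, so they contribute equally. For stages $j$ and later, each block of length $D_j$ receives the same mass for both points. Thus only the block containing $\tau$ matters. Its mass from these stages is $w_j+W_j$, and all of it lies in the active $j$-interval.

For $x^*$, that interval contains $\tau$, and its atom of stage $j$ is to the right of $\tau$. So at most $W_j$ of this mass is to the left of $\tau$. For $x$ there are two cases.

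If $(\xi_{j1},\dots,\xi_{jn})$ precedes $(e_{j1},\dots,e_{jn})$ lexicographically, the active interval of $x$ is to the left of $\tau$. Then

$$\mu_x[0,\tau)-\mu_{x^*}[0,\tau)\ge w_j>\varepsilon_j\Delta_j(x^*)\ge c^T(x^*-x).$$

Otherwise the interval is to the right of $\tau$, and $\mu_x[0,\tau)-\mu_{x^*}[0,\tau)\ge-W_j$. Let $i$ be the first index with $\xi_{ji}\ne e_{ji}$, so that $\xi_{ji}>e_{ji}$. By (15), (18) and the ordering of the entries of $c$,

$$c^T(x-x^*)\ge\varepsilon_jc_i\Big(t_{ji}-\sum_{l>i}(N_j-1)t_{jl}\Big)-\frac{\varepsilon_jL_j}8=\varepsilon_jL_j\Big(c_i-\frac18\Big)>W_j.$$

In both cases $x$ is strictly worse than $x^*$ in (5), by Lemma 4(i). By Lemma 4(ii), $x^*$ is the unique solution of (5) on $X$. Since $\tau$ is not an atom, $v(x^*,\tau)=\underline v(x^*,\tau)$. Hence $x^*$ also solves (1), with the value $V(c,\tau)$.

*Step 5: choice of $N_j$.* The numbers $\varepsilon_j$ and $L_{j-1}$ depend only on $N_1,\dots,N_{j-1}$, and

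$$w_j=\varepsilon_jL_{j-1}N_j^{-1},\qquad w_jL_j=\varepsilon_jL_{j-1}^2N_j^{-(n+2)}.$$

Thus $w_j/(w_jL_j)^{1/(n+2)}$ does not depend on $N_j$. Consecutive values of $N_j$ change $w_jL_j$ by a factor of at most $2^{n+2}$, and $\omega$ is increasing. The hypothesis on $\omega$ therefore lets us choose $N_j\ge2^{j+2}$ successively so that $\omega(w_jL_j)\le w_j/j$.

For every $j$, the measure $\mu_{x^*}$ has mass at least $w_j$ in $(\tau,\tau+L_j]$. Taking $j>k$ in Lemma 4(iii) gives $v_k(x^*,\tau)>v(x^*,\tau)$. So the objective of (4) exceeds $V(c,\tau)$ at $x^*$, and by Step 4 it does so at every other point too. Since (4) attains its minimum, the theorem follows. □

**Theorem 5** *Suppose that one of the following holds:*

*(a) $n=1$ and $\liminf_{t\downarrow0}\omega(t)/t^{1/4}=0$;*

*(b) $n=2$ and $\liminf_{t\downarrow0}\omega(t)\log(1/t)=0$;*

*(c) $n\ge3$ and $\omega$ is any penalty function.*

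*Then there is a problem satisfying (A1)–(A3) and (13), with $X=[-1,1]^n$, for which $\omega$ is not uniformly exact at any $\tau\in(0,1)$.*

*Proof (Example 2)* For positive integers $B,N$ and $0\le i<N$, put $\theta_i=(i+\frac12)/N$. Define a probability measure $\nu_i$ with one atom of mass $1/B$ for each $e=0,\dots,B-1$. The atom is at $(e+\theta_i)/B$ when $e$ is even, and at $(e+1-\theta_i)/B$ when $e$ is odd.

The distribution functions of $\nu_i$ and $\nu_l$ differ by $\pm1/B$ on $B$ intervals of length $|i-l|/(NB)$, with alternating signs. Therefore

$$\Big|\int(\tau-\theta)_+\,d(\nu_i-\nu_l)(\theta)\Big|\le\frac{|i-l|}{NB^2}\qquad(\tau\in R).\tag{20}$$

Next we find points $z_0,\dots,z_{N-1}\in[0,2]^n$ with

$$\|z_i-z_l\|^2\ge\frac{|i-l|}{16NB^2}.\tag{21}$$

In case (a), take $N=B^2$ and $z_i=i/N$.

In case (b), take $B\ge2$, $N=4^B$ and $\rho=(1-1/B)/2$. Write $i$ with $B$ digits in base $4$, most significant first, and identify them with vectors $b_0,\dots,b_{B-1}\in\{0,1\}^2$. Put $z_i=\sum_h\rho^hb_h$. If $i$ and $l$ first differ at position $h$, then $|i-l|/N\le4^{-h}$, while $\|z_i-z_l\|\ge\rho^h(1-2\rho)\ge2^{-h}/(4B)$. This proves (21).

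In case (c), take $B=1$ and let $N$ be any power of $8$. Use the same construction in the first three coordinates, with base $8$ and $\rho=2/5$. Now $|i-l|/N\le8^{-h}$ and $\|z_i-z_l\|\ge\rho^h/3$. This proves (21), since $\rho^2>1/8$.

Let $r_j=8^{-j}$ for $j\ge1$. In each case we can choose such a pair $(B_j,N_j)$ with $N_j\ge j$ and

$$\omega\Big(\frac{r_j^2}{N_jB_j^2}\Big)\le\frac{r_j^2}{jB_j}.\tag{22}$$

Indeed, the argument of $\omega$ equals $r_j^2B_j^{-4}$ in case (a) and is at most $4^{-B_j}$ in case (b), so the hypotheses and monotonicity of $\omega$ apply. In case (c), it suffices to take $N_j$ large.

The $j$th *copy* consists of the points $x=r_j(z_i+(4,0,\dots,0))$ built from $(B_j,N_j)$, with $\mu_x=r_j^2\nu_i$. Let $E$ consist of all copies, the origin and the vertices of $X$. At the origin and the vertices, put $\mu_x=0$. Then $E$ is compact and $I$ is continuous.

For $\tau\in(0,1)$ and $x,x'\in E$, we have $|I(x,\tau)-I(x',\tau)|\le16\|x-x'\|^2$. Within a copy this follows from (20) and (21). For other pairs, note that $0\le I\le r_j^2$ on the $j$th copy, and that this copy has distance at least $r_j$ from later copies, the origin and the vertices. Hence (14) holds with $A(x)=17\|x\|^2$.

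The atoms belonging to the $j$th copy occupy all midpoints of the grid of mesh $h_j=1/(N_jB_j)$ in $[0,1]$. Given $\tau\in(0,1)$ and large $j$, some point $x$ of this copy thus has $\mu_x(\tau,\tau+h_j]\ge r_j^2/B_j$. If also $j>k$, then (22) and Lemma 4(iii) give $v_k(x,\tau)>v(x,\tau)$. All copies lie in the compact subset $[0,3/4]^n$ of the interior of $X$, so $\omega$ is not uniformly exact at $\tau$. □

## 5 Conclusion

Under (A1)–(A3), the exact penalty method for weak linear bilevel problems extends to nonlinear ones for almost all cost parameters, once the follower's gap is raised to a power below $1/(n+2)$. No power above $1/(n+2)$ works for the whole class. Uniform exactness is more fragile: its threshold is $t^{1/4}$ for one leader variable and $1/\log(1/t)$ for two, and it cannot be guaranteed for three or more. Two questions remain open here. One is whether the threshold functions themselves are generically exact. The other is how to solve the nonconvex problem (4) efficiently.
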